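# How Many Rollouts Does Commitment Cost? Minimax Rates for Learning Rationale Mixtures under the Tsallis Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Raising the commitment $q$ of the Tsallis loss speeds up cold-start escape under exact gradients, but worsens the bias bound of the known Monte Carlo estimators. We determine how much of this cost a better estimator could remove, in a model with a frozen answer head and one distribution over $K$ rationales shared by all prompts. With $Kn$ adaptively chosen rollouts, $n\ge1$, the minimax excess loss is

$$\min\left\{n^{-(1-\bar q)},\ K^{2\bar q-1}n^{-\bar q},\ \frac{K}{qn}\right\},\qquad \bar q=\max\{q,\tfrac12\},$$

up to logarithmic factors, uniformly over $q\in[0,1]$. Success probabilities may be arbitrarily small. Commitment is therefore free up to $q=1/2$. For fixed $q\in(1/2,1)$ and $K\ge\epsilon^{-1/(1-q)}$, accuracy $\epsilon$ costs $\tilde\Theta(K\epsilon^{-1/(1-q)})$ rollouts, so the rollout exponent is the reciprocal of the escape exponent. For fixed $q<1$ and $M\le K$ rollouts per prompt, Gradient-Amplified RL (GARL) with a suitable mirror-ascent update is optimal up to logarithms. We also obtain the minimax regret, up to logarithms, along the whole path from prediction with expert advice ($q=0$) to universal portfolios ($q=1$).

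## 1 Introduction

Lin and Ie (2026) train reasoning models on the loss $-\ln_qP$, where $P$ is the probability of the supervised answer, marginalized over latent rationales. Under two-sided score bounds, they show that for $q<1$ exact gradient flow leaves a cold start $p_0$ in time $\Theta(p_0^{-(1-q)})$. In practice the gradient is estimated from $M$ rollouts. Their estimators have a large-$M$ bias of $O(q/(MP^q))$, which suggests that high commitment is paid for in samples.

That bound leaves the price undetermined. It concerns two particular estimators, and it diverges as $P\to0$. Debiasing, learned proposals or Markov chains over rationales might remove the cost altogether.

We settle the question for mixtures of rationales with a frozen answer head. The loss is convex in this model, so local minima play no part, and we can compare all learners by the number of rollouts they score. The answer has a phase transition at $q=1/2$. Its source is the second moment of the amplified gradient, which scales as $P^{1-2q}$. Below the transition, the hardest prompts have constant success probability. Above it, they are cold, and their success probability depends on the learner's budget.

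**Contributions.** **(1) A lower bound for every estimator** (Theorem 3.1). It allows arbitrary proposals, adaptive allocation and revisiting of prompts. At $q=3/4$ and $K\ge\epsilon^{-4}$, accuracy $\epsilon$ requires order $K\epsilon^{-4}$ rollouts, against $K\epsilon^{-2}$ at $q\le1/2$. **(2) A matching algorithm** (Theorem 3.2). It attains the bound up to logarithms for all $q$, $K$ and $n$. This includes an intermediate regime with rate $K^{2q-1}n^{-q}$, which is absent at both endpoints. **(3) Optimality of GARL** (Section 4). For $q<1$, the bias of GARL costs at most $M^{-(1-q)}/(1-q)$ in loss, however small $P$ is. With mirror ascent and $M\le K$, this yields the minimax rate up to logarithms. The exponent $\max\{2,1/(1-q)\}$ also governs finite classes of prompt-dependent policies with bounded coverage.

## 2 Setup and the Rollout Model

A prompt with supervised answer $y^*$ determines a vector $w\in(0,1]^K$ of teacher-forced likelihoods, $w(z)=p(y^*\mid x^*,z)$. Here $K\ge2$, and the rationales $z$ can be viewed as reasoning strategies available on every prompt. An **instance** is a finitely supported distribution $\mathcal D$ of such vectors. There is no lower bound on $w$ common to all instances.

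For a policy $\pi$ in the simplex $\Delta_K$, define

$$P_\pi=\langle\pi,w\rangle,\qquad J_q(\pi)=\mathbb E_{\mathcal D}[-\ln_qP_\pi],\qquad \ln_qx=\int_1^xt^{-q}\,dt .$$

This is the $J_Q$ loss of Lin and Ie for this model. We write $u$ for the uniform policy.

**Learners and their cost.** A learner has an unlimited supply of independent prompts $w_1,w_2,\ldots\sim\mathcal D$. It sees them only through **rollouts**: it chooses a pair $(i,z)$ and observes $w_i(z)$. Its choices may be randomized and may depend on all earlier observations. After at most $N$ rollouts it outputs $\hat\pi\in\Delta_K$. The minimax excess loss is

$$\mathcal R_q(K,N)=\inf_{\text{learner}}\ \sup_{\mathcal D}\ \Big(\mathbb EJ_q(\hat\pi)-\min_\pi J_q(\pi)\Big).$$

**The rate.** Put $n=N/K$ and $\bar q=\max\{q,1/2\}$. With the convention $1/0=\infty$, define

$$r_q(K,n)=\min\left\{n^{-(1-\bar q)},\ K^{2\bar q-1}n^{-\bar q},\ \frac K{qn}\right\}.$$

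For $q\le1/2$ this is $\min\{n^{-1/2},K/(qn)\}$. For $q\ge1/2$ it has three regimes, shown below up to constants.

| Rollouts per rationale | Rate | Success probability in the hard instance |
|---|---|---|
| $1\le n\le K$ | $n^{-(1-q)}$ | $1/n$ |
| $K\le n\le K^2$ | $K^{2q-1}n^{-q}$ | $n/K^2$ |
| $n\ge K^2$ | $K/n$ | constant |

**Two elementary inequalities.** The identity $\ln_q(ab)=\ln_qa+a^{1-q}\ln_qb$, together with $\ln_qb\ge\log b$, gives

$$\ln_q(ab)\ge\ln_qa+\log b\qquad(0<a,b\le1).\tag{1}$$

Since $t^{-q}$ is nonincreasing, for $q<1$ we also have

$$\ln_q(a+\tau)-\ln_qa\le\frac{\tau^{1-q}}{1-q}\qquad(a>0,\ \tau\ge0).\tag{2}$$

## 3 Commitment under a Rollout Budget

We first give the lower bound and then an algorithm that matches it.

**Theorem 3.1 (Every estimator pays for high commitment).** *There is an absolute constant $c>0$ such that, for all $q\in[0,1]$ and $N\ge K\ge2$,*

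$$\mathcal R_q(K,N)\ge c\,r_q(K,N/K).$$

**Why the transition is at one half.** Let each rationale succeed independently with probability $p$, and let a few hidden rationales be better by a factor $1+\delta$. With $n$ rollouts per rationale, most of them stay hidden when $\delta\approx(pn)^{-1/2}$. Missing them costs

$$p^{1-q}\delta\approx p^{1/2-q}n^{-1/2}.$$

For $q>1/2$ the cost grows as $p$ decreases. Two constraints limit the decrease. First, $\delta\le1$ requires $p\gtrsim1/n$. Second, the loss penalizes policies whose success varies across prompts, so collecting the gain requires about $q/(p\delta)$ good rationales. There is room for them only if $p\gtrsim q^2n/K^2$. These constraints produce the first two rows of the table. The proof is in Appendix A.

**A matching algorithm.** Score all $K$ rationales on each of $T$ prompts. Let $H$ be Shannon entropy. Before prompt $t$, form the density

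$$\mu_t(d\pi)\ \propto\ \exp\Big(\lambda H(\pi)+\beta\sum_{s<t}\ln_q\langle\pi,w_s\rangle\Big)\,d\pi\tag{3}$$

on $\Delta_K$, and play its mean $\pi_t$. At $q=1$, $\lambda=0$ and $\beta=1$, this is the universal portfolio of Cover (1991).

**Theorem 3.2 (Tight rates).** *Let $q\in[0,1]$, $K\ge2$, $T\ge1$ and $L=\log(K(T+1))$. There are $\lambda,\beta\ge0$, depending only on $q,K,T$, such that every sequence $w_1,\dots,w_T\in(0,1]^K$ satisfies*

$$\max_{\pi\in\Delta_K}\sum_{t=1}^T\big(\ln_q\langle\pi,w_t\rangle-\ln_q\langle\pi_t,w_t\rangle\big)\le21L^2\,T\,r_q(K,T).$$

*Consequently, for all $N\ge K$,*

$$\mathcal R_q(K,N)\le42\log^2(2N)\,r_q(K,N/K).$$

The proof (Appendix B) uses a different mechanism on each side of a threshold $p$. Below $p$, the loss is exp-concave with the large parameter $qp^{-(1-q)}$. Above $p$, the entropy term makes $\langle\pi,w\rangle$ concentrate under $\mu_t$ like a Poisson variable. Taking $p=T/K^2$ balances the two.

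Averaging the iterates of any online algorithm gives a learner with $KT$ rollouts. Theorem 3.1 therefore shows that the regret bound is also optimal up to $O(L^2)$. In particular, for $q\ge1/2$ and $K\le T\le K^2$, the minimax regret is $\tilde\Theta(K^{2q-1}T^{1-q})$.

**The cost of a target accuracy.** Fix $q<1$, let $\epsilon$ be sufficiently small, and suppose $K\ge\epsilon^{-1/(1-q)}$. Together the theorems show that excess loss $\epsilon$ costs

$$\tilde\Theta\big(K\,\epsilon^{-\max\{2,\ 1/(1-q)\}}\big)\ \text{ rollouts.}$$

## 4 Estimators That Attain the Rate

### 4.1 GARL

The algorithm (3) scores every rationale on every prompt. GARL instead draws $z_1,\dots,z_M$ independently from the current policy $\pi$. Let $m_z$ count the draws of $z$, and let $\bar w=\frac1M\sum_iw(z_i)$. With $\pi$ itself as the parameter, the plug-in GARL estimate of the negative gradient is

$$\hat g(z)=\frac{m_z\,w(z)}{M\pi_z\,\bar w^{\,q}}.\tag{4}$$

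Its mean can be far from the true gradient when $MP_\pi\ll1$. It nevertheless satisfies an approximate form of the inequality that convex optimization needs.

**Proposition 4.1 (A bias bound uniform over cold starts).** *Let $q\in[0,1)$, $M\ge1$ and $w\in(0,1]^K$. For every $\pi$ with full support and every $\pi'\in\Delta_K$,*

$$\langle\pi'-\pi,\mathbb E\hat g\rangle\ \ge\ \ln_qP_{\pi'}-\ln_qP_\pi-\frac{M^{-(1-q)}}{1-q}.$$

*Proof.* Put $x=P_\pi+1/M$. By exchangeability and Jensen's inequality,

$$\mathbb E\hat g(z)=w(z)\,\mathbb E[\bar w^{-q}\mid z_1=z]\ge w(z)x^{-q}.$$

Also $\langle\pi,\hat g\rangle=\bar w^{1-q}$, whose mean is at most $x^{1-q}$. Hence

$$\langle\pi'-\pi,\mathbb E\hat g\rangle\ge x^{-q}(P_{\pi'}-x)\ge\ln_qP_{\pi'}-\ln_qx,$$

by concavity. Now apply (2). ∎

**The update.** Set

$$\epsilon=M^{-(1-q)},\quad V=M^{2\bar q-1},\quad\Lambda=2\log\frac{2K}\epsilon,\quad\eta=\frac\epsilon{2V},\quad\zeta=\frac{\epsilon M}{2\Lambda V}.$$

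Let $D$ be the Bregman divergence of

$$\Psi(\pi)=\frac1\eta\sum_z\pi_z\log\pi_z-\frac1\zeta\sum_z\log\pi_z.$$

Start at $\pi_1=u$. At step $t$, compute (4) on a fresh prompt and set

$$\pi_{t+1}=\operatorname*{argmax}_{\pi\in\Delta_K,\ \min_z\pi_z\ge\epsilon/(2K)}\ \langle\pi,\hat g_t\rangle-D(\pi,\pi_t).$$

**Theorem 4.2 (GARL is optimal up to logarithms).** *Let $q\in[0,1)$ and $1\le M\le K$. Run the update for $T=\lceil2\Lambda^2(K/M)\,\epsilon^{-1/(1-\bar q)}\rceil$ steps, and let $\hat\pi$ be the average of $\pi_1,\dots,\pi_T$. This uses $N\le3\Lambda^2K\epsilon^{-1/(1-\bar q)}$ rollouts, and on every instance*

$$\mathbb EJ_q(\hat\pi)-\min_\pi J_q(\pi)\ \le\ \frac{5\epsilon}{1-q}\ \le\ \frac{15\Lambda^2}{c(1-q)}\,\mathcal R_q(K,N).$$

For fixed $q$ in this range, no debiasing scheme or proposal distribution can improve the worst-case excess loss by more than logarithmic factors.

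### 4.2 Prompt-dependent policies

The exponent persists when the policy may depend on the prompt. Suppose each prompt has a visible part $x$ and the rationales form a countable set. The answer head is still frozen, and its likelihoods are still seen only through rollouts.

**Proposition 4.3 (Finite policy classes).** *Fix $q\in[0,1)$ and let $\epsilon\in(0,1/2]$. Let $\Pi$ be a known finite class of policies satisfying $\pi(z\mid x)\le C\pi_{\rm ref}(z\mid x)$ for a known policy $\pi_{\rm ref}$. Expected excess loss $\epsilon$ relative to $\Pi$ is attainable with*

$$O_q\big(C\,\epsilon^{-1/(1-\bar q)}\log^2(1/\epsilon)\log(|\Pi|/\epsilon)\big)$$

*rollouts. For every sufficiently small $\epsilon$, some class with $C\le130$ and $|\Pi|\ge2$ requires $\Omega_q(\epsilon^{-1/(1-\bar q)}\log|\Pi|)$ rollouts.*

Both results are proved in Appendix C.

## 5 Related Work

The loss on latent rationales and the GARL estimator are due to Lin and Ie (2026). Tajwar et al. (2026) connect reinforcement learning to maximum likelihood by truncating the logarithm. Mousavi-Hosseini and Erdogdu (2026) prove minimax reward-query bounds for linear autoregressive models under a margin condition. Their criterion is expected error, whereas we study how the cost changes with the loss.

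The endpoints of our problem are classical. At $q=0$ it is prediction with limited advice (Seldin et al., 2014). At $q=1$ it is portfolio selection (Cover, 1991; Orseau et al., 2017). For $q>0$, the exp-concave analysis of Hazan et al. (2007) already gives the upper bound $\tilde O(K/(qn))$, which we reproduce for completeness. For squared loss, convex aggregation has rate $\min\{n^{-1/2},K/n\}$ up to logarithms (Tsybakov, 2003).

To our knowledge, the lower bounds in the two cold regimes for $1/2<q<1$, the intermediate upper bound and the guarantee for GARL are new. For example, at $q=3/4$ and $n=K^{3/2}$, exp-concavity gives $K^{-1/2}$ and the squared-loss rate would suggest $K^{-3/4}$. The correct rate is $K^{-5/8}$. Sinha et al. (2023) also find a transition at exponent $1/2$, in a different problem where a power utility is applied to cumulative rewards.

Several tools are borrowed. The change of measure in Appendix A follows Auer et al. (2002), and the shrunken-simplex argument follows Blum and Kalai (1999). Gopi et al. (2022) add a strongly convex regularizer to exponential weights for private optimization. The entropy and log-barrier regularizer comes from Bubeck et al. (2018). The upper bound in Proposition 4.3 applies multilevel Monte Carlo (Giles, 2008).

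## 6 Conclusion

For rationale mixtures with a frozen answer head, raising $q$ from $0$ to $1/2$ adds at most logarithmic factors to the worst-case rollout cost. For $1/2<q<1$ and sufficiently many rationales, the accuracy exponent is $1/(1-q)$. This cost belongs to the loss itself: every learner pays it, and GARL with mirror ascent pays only logarithmic factors more.

## A Proofs for Section 3: The Lower Bound

### A.1 The hard instances

Fix $p\in(0,1/4]$, $\delta\in(0,1]$ and a set $G\subseteq[K]$ of good rationales. Let the $B_z$ be independent Bernoulli variables with means

$$p_z=p(1+\delta\mathbf 1\{z\in G\})\in[p,1/2],$$

and set $w(z)=(p+B_z)/2$. For $v\in\mathbb R^K$ write $X_v=\langle v,B\rangle/p$. Then $P_\pi=\frac p2(1+X_\pi)$, so

$$J_q(\pi)=\text{const}-(p/2)^{1-q}F(\pi),\qquad F(\pi)=\mathbb E\ln_q(1+X_\pi)-\ln_q2.\tag{5}$$

Given $G$, all entries $w_i(z)$ are independent. The chain rule for KL divergence therefore applies one rollout at a time, however the learner revisits prompts. We use the bound

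$$\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))\le\frac{(a-b)^2}{b(1-b)}.$$

**Lemma A.1 (Gain and dispersion).** *With $c_0=e^{-4}/12$, every $\pi\in\Delta_K$ satisfies*

$$\frac\delta3\pi(G)-\frac qp\|\pi\|_2^2\ \le\ F(\pi)\ \le\ \delta\,\pi(G)-c_0q\sum_z\pi_z\min\{\pi_z/p,\,1\}.$$

*Proof.* Write $X=X_\pi$. Then $\mathbb EX=1+\delta\pi(G)\le2$ and $\operatorname{Var}X\le2\|\pi\|_2^2/p$. The slope of $\ln_q$ on $[2,3]$ lies in $[1/3,1]$, and its second derivative on $[1,\infty)$ is at least $-q$. Taylor's theorem at $1+\mathbb EX$ gives the lower bound.

For the upper bound, the function $\ln_q(1+x)+\frac q4e^{-2x}$ is concave on $[0,\infty)$, because $(1+x)^{1+q}\le e^{2x}$. Jensen's inequality gives

$$F(\pi)\le\delta\pi(G)-\frac q4e^{-4}\big(\mathbb Ee^{-2(X-\mathbb EX)}-1\big).$$

Let $\chi(y)=e^{-y}-1+y\ge0$. On $[0,\infty)$ it is increasing and satisfies $\chi(y)\ge\frac13\min\{y^2,y\}$. The variables $Y_z=2\pi_z(B_z-p_z)/p$ are independent and centered, and $Y_z\ge\pi_z/p$ when $B_z=1$. Hence

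$$\mathbb Ee^{-2(X-\mathbb EX)}=\prod_z\big(1+\mathbb E\chi(Y_z)\big)\ge1+\sum_zp\,\chi(\pi_z/p)\ge1+\frac13\sum_z\pi_z\min\{\pi_z/p,1\}.\qquad∎$$

### A.2 Few good rationales

**Lemma A.2.** *Let $n=N/K\ge1$ and $p\in[\frac1{4n},\frac14]$, with $p=1/4$ if $q<1/2$. Put*

$$\kappa=10^{-4}c_0,\qquad\delta=\frac\kappa{\sqrt{pn}},\qquad k=\max\Big\{8,\frac{48q}{p\delta}\Big\}.$$

*If $K\ge64k$, then $\mathcal R_q(K,N)\ge\frac\kappa{32}\,p^{1/2-q}n^{-1/2}$. This holds even when the learner is compared only with uniform distributions on sets of size at least $k/2$.*

*Proof.* Put each $z$ in $G$ independently with probability $\rho=k/K\le1/64$.

*The comparator.* By Chebyshev's inequality, $|G|\ge k/2$ with probability at least $1/2$. On this event take the uniform distribution on $G$. Lemma A.1 gives $F\ge\delta/3-2q/(pk)\ge7\delta/24$. Otherwise take $u$, for which $F\ge-q/(pK)\ge-\delta/48$. The comparator thus has expected value at least $\delta/8$.

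*Concentrating on a few rationales does not help.* Let $\tau=\min\{1,4p\delta/(c_0q)\}$, so that $k\tau\le192/c_0$.

If $\tau<1$, then $\delta\le c_0q$. For $q\ge1/2$ this follows from $\delta\le2\kappa$, and for $q<1/2$ it follows from $p=1/4$. Every coordinate with $\pi_z>\tau$ therefore has $c_0q\min\{\pi_z/p,1\}\ge\delta$. Lemma A.1 now gives

$$F(\hat\pi)\le\delta\sum_{z\in G}f_z,\qquad f_z=\min\{\hat\pi_z,\tau\}.$$

*Most good rationales stay hidden.* Let $Q_z$ count the rollouts at $z$. Compare $z\notin G$ with $z\in G$, keeping the rest of $G$ fixed. Each rollout at $z$ contributes at most $2p\delta^2$ to the KL divergence between transcripts, and other rollouts contribute nothing. Pinsker's inequality, averaged over the rest of $G$, gives

$$\begin{aligned}\mathbb E[f_z\mid z\in G]&\le\mathbb E[f_z\mid z\notin G]+\tau\sqrt{p\delta^2\,\mathbb E[Q_z\mid z\notin G]}\\&\le2\,\mathbb Ef_z+\tau\sqrt{2p\delta^2\,\mathbb EQ_z}.\end{aligned}$$

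Multiply by $\rho$ and sum over $z$. Since $\sum_zf_z\le1$ and $\sum_zQ_z\le Kn$, Cauchy–Schwarz yields

$$\mathbb E\sum_{z\in G}f_z\le2\rho+k\tau\sqrt{2p\delta^2n}\le\frac1{32}+\frac{192\sqrt2\,\kappa}{c_0}\le\frac1{16}.$$

Thus $\mathbb EF(\hat\pi)\le\delta/16$. By (5), the excess loss averaged over $G$ is at least $(p/2)^{1-q}\delta/16$, which proves the claim. ∎

### A.3 Many good rationales

Set $A=(3072/\kappa)^2$. The condition $K\ge64k$ is equivalent to the two conditions $K\ge512$ and $p\ge Aq^2n/K^2$. The next lemma covers the cases in which no $p\le1/4$ meets them.

**Lemma A.3.** *Let $K$ be even and $n=N/K\ge1$. If $K<512$ or $K^2<4Aq^2n$, then $\mathcal R_q(K,N)\ge c_1\min\{n^{-1/2},K/(qn)\}$ for an absolute constant $c_1>0$.*

*Proof.* Take $p=1/4$ and $\delta=(An)^{-1/2}$. Pair the rationales, and independently put one uniformly chosen member of each pair in $G$. Let $\sigma_z=1$ on $G$ and $\sigma_z=-1$ elsewhere. Note that $X_\pi\in[0,4]$.

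*Derivatives of $F$.* For $z\in G$ and $z'\notin G$,

$$\begin{aligned}\partial_zF(u)-\partial_{z'}F(u)&=4\,\mathbb E\big[(B_z-B_{z'})(1+X_u)^{-q}\big]\\&=\delta\,\mathbb E\big[(1+X_u)^{-q}\mid B_z+B_{z'}=1\big]\in[\delta/5,\delta].\end{aligned}$$

By symmetry, $\nabla F(u)=a\mathbf 1+g\sigma$, where $g\in[\delta/10,\delta/2]$ does not depend on $G$.

For $v\perp\mathbf 1$ we have $\mathbb EX_v=\delta\langle\sigma,v\rangle/2$ and $3\|v\|^2\le\operatorname{Var}X_v\le4\|v\|^2$. Since $-v^\top\nabla^2F(\pi)v=q\,\mathbb E[(1+X_\pi)^{-1-q}X_v^2]$, it follows that

$$\frac{3q}{25}\|v\|^2\le-v^\top\nabla^2F(\pi)v\le q\Big(4\|v\|^2+\frac{\delta^2}4\langle\sigma,v\rangle^2\Big).\tag{6}$$

*The comparator.* Let $t=\min\{1/K,\delta/(80q)\}$. Then $u+t\sigma\in\Delta_K$, and (6) gives

$$F(u+t\sigma)-F(u)\ge Kt\Big(\frac\delta{10}-2qt-\frac{\delta^2}8\Big)\ge\frac{Kt\delta}{40}=\min\Big\{\frac\delta{40},\frac{K\delta^2}{3200q}\Big\}=:\Phi.$$

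*The learner.* Let $\mathcal H$ be the transcript, including the learner's randomness, and let $\hat\sigma=\mathbb E[\sigma\mid\mathcal H]$. Comparing each instance with $G=\emptyset$ bounds the mutual information by $I(\sigma;\mathcal H)\le N\delta^2/3$. Choose one representative $j$ from each pair. Pinsker's inequality and the independence of the pairs give

$$\mathbb E\|\hat\sigma\|^2\le4\sum_jI(\sigma_j;\mathcal H)\le4I(\sigma;\mathcal H)\le\frac{4K}{3A}.$$

Put $v=\hat\pi-u$, so that $\|v\|\le1$. By (6),

$$\mathbb E[F(\hat\pi)-F(u)]\le\mathbb E\Big[g\langle\hat\sigma,v\rangle-\frac{3q}{50}\|v\|^2\Big]\le\min\Big\{\delta\sqrt{K/A},\ \frac{2K\delta^2}{Aq}\Big\}.$$

The first bound uses Cauchy–Schwarz, and the second maximizes the quadratic in $v$.

If $K<512$, each of these terms is at most half the corresponding term of $\Phi$. If $K^2<4Aq^2n$, then $K\delta/q<2$, so $\Phi$ equals its second term, and the second bound is at most $\Phi/2$. In both cases (5) gives excess loss at least $\Phi/16$. ∎

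### A.4 Proof of Theorem 3.1

Duplicating a rationale shows that $\mathcal R_q(K,N)\ge\mathcal R_q(K-1,N)$ for $K\ge3$. Replacing $K$ by $K-1$ at fixed $N$ changes the rate by at most a factor $9/4$. We may therefore assume that $K$ is even.

Suppose first that $K\ge512$ and $K^2\ge4Aq^2n$, and apply Lemma A.2. For $q<1/2$, the choice $p=1/4$ gives a constant times $n^{-1/2}$. For $q\ge1/2$, take $p=\max\{1/(4n),Aq^2n/K^2\}\le1/4$. Then

$$p^{1/2-q}n^{-1/2}\ge A^{-1/2}\min\{n^{-(1-q)},K^{2q-1}n^{-q}\}.$$

Otherwise apply Lemma A.3. It suffices to check that $r_q(K,n)=O(n^{-1/2})$ in this case. If $K<512$, the second term of $r_q$ is at most $512n^{-1/2}$. If $K^2<4Aq^2n$, the third term is at most $2\sqrt A\,n^{-1/2}$. ∎

## B Proofs for Section 3: The Upper Bound

### B.1 Poisson concentration

We use the inequality of Brascamp and Lieb (1976), in the form for convex domains given by Bobkov and Ledoux (2000). If a probability density on an open convex set is proportional to $e^{-U}$, with $U\in C^2$ and $\nabla^2U\succ0$, then every smooth $h$ of finite variance satisfies

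$$\operatorname{Var}h\le\mathbb E\langle(\nabla^2U)^{-1}\nabla h,\nabla h\rangle.$$

**Lemma B.1.** *Let $\lambda>0$ and $w\in(0,1]^K$. For $\pi\sim\mu_t$, put $P=\langle\pi,w\rangle$ and $\bar P=\mathbb EP$. For all $s\ge0$,*

$$\log\mathbb Ee^{sP}\le\lambda\bar P\,(e^{s/\lambda}-1).$$

*In particular, $\log\mathbb Ee^{s(P-\bar P)}\le s^2\bar P/\lambda$ for $0\le s\le\lambda$.*

*Proof.* Let $\psi(s)=\log\mathbb Ee^{sP}$. Tilt $\mu_t$ by $e^{sP}$, and let $U$ be the resulting potential on the relative interior of $\Delta_K$. Since $\ln_q$ is concave, $v^\top\nabla^2Uv\ge\lambda\sum_zv_z^2/\pi_z$ for tangent vectors $v$. Therefore

$$\langle(\nabla^2U)^{-1}\nabla P,\nabla P\rangle=\sup_{v\perp\mathbf 1}\big(2\langle w,v\rangle-v^\top\nabla^2Uv\big)\le\frac1\lambda\sum_z\pi_zw(z)^2\le\frac P\lambda.$$

The Brascamp–Lieb inequality gives $\psi''\le\psi'/\lambda$. Hence $\psi'(s)\le\bar Pe^{s/\lambda}$, and integration proves the first claim. The second follows from $e^y-1-y\le y^2$ on $[0,1]$. ∎

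### B.2 Proof of Theorem 3.2

**Reduction to one step.** Suppose $\beta>0$. At step $t$, write $P=\langle\pi,w_t\rangle$ for $\pi\sim\mu_t$, so that $\bar P=\langle\pi_t,w_t\rangle$. Define

$$\Gamma_t=\log\mathbb E\,e^{\beta(\ln_qP-\ln_q\bar P)}.$$

Let $Z_t$ normalize (3) against the uniform probability measure on $\Delta_K$. Then $Z_1\le K^\lambda$ and

$$\log(Z_{T+1}/Z_1)=\sum_t\big(\beta\ln_q\langle\pi_t,w_t\rangle+\Gamma_t\big).$$

For a comparator $\pi^*$, the set $\frac T{T+1}\pi^*+\frac1{T+1}\Delta_K$ has measure $(T+1)^{-(K-1)}$. On this set, (1) gives $\sum_t\ln_q\langle\pi,w_t\rangle\ge\sum_t\ln_q\langle\pi^*,w_t\rangle-1$. Restricting the integral $Z_{T+1}$ to this set and using $H\ge0$, we obtain

$$\mathrm{Regret}\le1+\frac1\beta\Big(K\log(T+1)+\lambda\log K+\sum_t\Gamma_t\Big).\tag{7}$$

We use two facts to bound $\Gamma_t$. First, $f(x)=e^{\beta\ln_qx}$ satisfies

$$f''(x)=\beta x^{-1-q}(\beta x^{1-q}-q)f(x).\tag{8}$$

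Second, for $x\ge\bar P$, concavity gives $\ln_qP\le\ln_qx+x^{-q}(P-\bar P)$. If also $\beta x^{-q}\le\lambda$, Lemma B.1 implies

$$\Gamma_t\le\beta(\ln_qx-\ln_q\bar P)+\frac{\beta^2}\lambda\bar Px^{-2q}.\tag{9}$$

We now attain each term of $Tr_q(K,T)$. Note that $L>1$.

**The term $K/q$.** For $q>0$, take $\lambda=0$ and $\beta=q$. By (8), $f$ is concave on $(0,1]$, so $\Gamma_t\le0$. The regret is at most $2LK/q$.

**The term $T^{\bar q}$.** If $1/(1-q)>L$, take $\beta=0$, so that $\pi_t=u$. Since $P_u\ge P_{\pi^*}/K$, inequality (1) bounds the regret by $T\log K\le eLT^q$.

Otherwise take $\lambda=K$ and $\beta=KT^{-\bar q}$, and put $x=\bar P+1/T$. Then $\beta x^{-q}\le\lambda$ and $\bar Px^{-2q}\le T^{2\bar q-1}$. By (2) and (9),

$$\frac1\beta\sum_t\Gamma_t\le\frac{T^q}{1-q}+T^{\bar q}.$$

By (7), the regret is at most $4LT^{\bar q}$.

**The term $K^{2\bar q-1}T^{1-\bar q}$.** If $q\le1/2$ or $T<K$, this term is at least $T^{\bar q}$. If $q\ge1/2$ and $T>K^2$, it is at least $K/(2q)$. The preceding bounds cover these cases, so assume $q\ge1/2$ and $K\le T\le K^2$. Set

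$$p=T/K^2\in[1/K,1],\qquad\beta=qp^{q-1},\qquad\lambda=8KL.$$

We claim that $\Gamma_t\le K/T$ for every $t$.

*Case $\bar P>p/e^2$.* Here $\beta\bar P^{-q}\le e^2/p\le\lambda$. Applying (9) with $x=\bar P$ gives

$$\Gamma_t\le\frac{\beta^2}\lambda\bar P^{1-2q}\le\frac{e^2}{\lambda p}\le\frac KT.$$

*Case $\bar P\le p/e^2$.* By (8), $f$ is concave on $(0,p]$, so on that interval it lies below its tangent at $\bar P$. The tangent is positive to the right of $p$, and its expectation at $P$ is $f(\bar P)$. Consequently,

$$e^{\Gamma_t}\le1+\mathbb E\Big[\frac{f(P)}{f(\bar P)}\mathbf 1\{P>p\}\Big].$$

The derivative $(\log f)'(x)=\beta x^{-q}$ is at most $1/x$ for $x\le p$, and at most $1/p$ for $x\ge p$. Put $s=\lambda\log(p/\bar P)\ge1/p$. For $P>p$ we then have

$$\frac{f(P)}{f(\bar P)}\le\frac p{\bar P}\,e^{s(P-p)}.$$

Lemma B.1 gives $\mathbb Ee^{sP}\le e^{\lambda p}$. Since $\lambda p\ge8L$,

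$$\Gamma_t\le e^{\lambda p}(\bar P/p)^{\lambda p-1}\le e^{2-\lambda p}\le\frac1T.$$

This proves the claim. Substituting into (7),

$$\mathrm{Regret}\le1+2p^{1-q}(KL+8KL^2+K)\le21L^2K^{2q-1}T^{1-q}.$$

**From regret to excess loss.** Choose the tuning with the smallest bound, take $T=\lfloor N/K\rfloor$, and output the average of the $\pi_t$. Each $\pi_t$ is independent of $w_t$, and $J_q$ is convex. The expected excess loss is therefore at most $21L^2r_q(K,T)$. Finally, $L\le\log(2N)$ and $r_q(K,T)\le2r_q(K,N/K)$. ∎

## C Proofs for Section 4: Estimators

### C.1 Proof of Theorem 4.2

Let $\pi^*$ minimize $J_q$, and put $\pi'=(1-\epsilon/2)\pi^*+(\epsilon/2)u$. This policy is feasible for the update, and (1) gives $J_q(\pi')\le J_q(\pi^*)+\epsilon$. The optimality condition for $\pi_{t+1}$ and the three-point identity give

$$\langle\pi'-\pi_t,\hat g_t\rangle\le D(\pi',\pi_t)-D(\pi',\pi_{t+1})+S_t,\tag{10}$$

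where $S_t=\langle\pi_{t+1}-\pi_t,\hat g_t\rangle-D(\pi_{t+1},\pi_t)$.

**Size of the estimate.** Fix $t$ and write $\pi=\pi_t$ and $\hat g=\hat g_t$. Let $b=\max_iw(z_i)/\bar w^q$. Since $\max_iw(z_i)\le\min\{1,M\bar w\}$,

$$b\le M^q,\qquad b\,\langle\pi,\hat g\rangle=b\,\bar w^{1-q}\le V.\tag{11}$$

Split $\hat g=g'+g''$ according to

$$m_z=\min\{m_z,2M\pi_z\}+(m_z-2M\pi_z)_+.$$

Let $\mathcal E$ be the event that $m_z\le2M\pi_z+\Lambda$ for every $z$. Since $\mathbb Ee^{m_z}\le e^{(e-1)M\pi_z}$, we have $\Pr(\mathcal E^c)\le Ke^{-\Lambda}=\epsilon^2/(4K)$.

**Stability.** On $\mathcal E$, we have $g'_z\le2b$ and $\pi_zg''_z\le\Lambda b/M$. By (11) and $\epsilon M^q\le V$,

$$0\le\eta g'_z\le1,\qquad0\le\zeta\pi_zg''_z\le\tfrac12.$$

Pair $g'$ with the entropy part of $D$ and $g''$ with the barrier part. Maximizing each coordinate over all positive values gives

$$\begin{aligned}S_t&\le\sum_z\frac{\pi_z}\eta\big(e^{\eta g'_z}-1-\eta g'_z\big)+\frac1\zeta\sum_z\big(-\log(1-\zeta\pi_zg''_z)-\zeta\pi_zg''_z\big)\\&\le\eta\sum_z\pi_z(g'_z)^2+\zeta\sum_z(\pi_zg''_z)^2\\&\le\Big(2\eta+\frac{\zeta\Lambda}M\Big)b\,\langle\pi,\hat g\rangle\ \le\ \frac{3\epsilon}2.\end{aligned}$$

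On $\mathcal E^c$, the bound $\pi_z\hat g(z)\le1$ gives $S_t\le\|\hat g\|_\infty\le2K/\epsilon$. Hence $\mathbb ES_t\le2\epsilon$.

**Summation.** The gradient of $\Psi$ at $u$ is a multiple of $\mathbf 1$. Using $M\le K$ and $V/\epsilon^2=\epsilon^{-1/(1-\bar q)}$,

$$D(\pi',u)\le\frac{\log K}\eta+\frac{K\log(2/\epsilon)}\zeta\le\frac{2V}\epsilon\cdot\frac KM\Lambda^2\le\epsilon T.$$

Sum (10), take expectations, and apply Proposition 4.1 conditionally on $\pi_t$ and $w_t$. By convexity,

$$\mathbb EJ_q(\hat\pi)-J_q(\pi^*)\le\epsilon+\epsilon+2\epsilon+\frac\epsilon{1-q}\le\frac{5\epsilon}{1-q}.$$

**Optimality.** Put $n_0=\epsilon^{-1/(1-\bar q)}$. The budget $N=TM$ satisfies $n_0\le N/K\le3\Lambda^2n_0$. We have $r_q(K,n_0)=\epsilon$: for $q\ge1/2$ because $n_0=M\le K$, and for $q\le1/2$ because $K\epsilon\ge1$. Since $n\,r_q(K,n)$ is nondecreasing in $n$, Theorem 3.1 gives $\mathcal R_q(K,N)\ge c\epsilon/(3\Lambda^2)$. ∎

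### C.2 Proof of Proposition 4.3

**Upper bound.** Put $a=1-\bar q\in(0,1/2]$. Fix a policy and a prompt, with success probability $P$. Let $Y_j$ be the average of $w(z)\pi(z\mid x)/\pi_{\rm ref}(z\mid x)$ over $2^j\lceil C\rceil$ draws from $\pi_{\rm ref}$. It has mean $P$ and variance at most $2^{-j}P$. We claim that

$$\mathbb E\big(Y_j^{1-q}-P^{1-q}\big)^2\le4^{-ja}.\tag{12}$$

For $q\le1/2$, this follows from $|y^{1-q}-P^{1-q}|\le P^{-q}|y-P|$. For $q\ge1/2$, use $|y^{1-q}-P^{1-q}|\le|\sqrt y-\sqrt P|^{2a}$, the bound $\mathbb E(\sqrt{Y_j}-\sqrt P)^2\le2^{-j}$, and Jensen's inequality.

Let $j_*=\lceil a^{-1}\log_2(1/\epsilon)\rceil$. Define $W_0=Y_0^{1-q}$ and $W_j=Y_j^{1-q}-Y_{j-1}^{1-q}$, where $Y_{j-1}$ uses half of the same draws. By (12), $\mathbb EW_j^2\le6\cdot4^{-ja}$.

For each $j\le j_*$, average $W_j$ over $\lceil(j_*+1)4^{-ja}\epsilon^{-2}\rceil$ fresh prompts, and add these averages. The result estimates $\mathbb EP^{1-q}$ with bias at most $\epsilon$ and variance at most $6\epsilon^2$. The number of rollouts is at most

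$$\lceil C\rceil\big(2^{j_*+1}+(j_*+1)^2\epsilon^{-2}2^{j_*(1-2a)}\big)=O\big(Cj_*^2\epsilon^{-1/a}\big).$$

The same rollouts serve every policy. Each estimate is within $6\epsilon$ of its target with probability at least $3/4$. Medians of $O(\log(|\Pi|/\epsilon))$ repetitions are therefore all within $6\epsilon$ with probability at least $1-\epsilon$. The policy with the largest median has expected excess loss at most $13\epsilon/(1-q)$. Rescaling $\epsilon$ proves the upper bound.

**Lower bound.** Take an integer $n\ge1$. Apply Lemma A.2 with $p=1/(4n)$ if $q\ge1/2$, with $p=1/4$ otherwise, and with $K=\lceil64k\rceil$. Make the visible part of every prompt the same. Let $\pi_{\rm ref}=u$, and let $\Pi$ consist of the uniform distributions on sets of size at least $k/2$.

Then $C\le2K/k\le130$ and $2\le|\Pi|\le2^K$. Any learner with $Kn\ge n\log_2|\Pi|$ rollouts has excess loss $\Omega(n^{-a})$ relative to $\Pi$. Take $n$ to be a small multiple of $\epsilon^{-1/a}$, rounded down. ∎

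## D Limitations and future directions

**Limitations.** The results concern worst-case additive excess $J_q$ loss. They do not bound the time to reach a fixed success probability on a single prompt. The answer head is frozen and accessed as a black box. We count rollouts and do not analyze the computation needed to integrate (3) or to search $\Pi$. Theorem 4.2 requires the stated mirror-ascent update, $q<1$ and $M\le K$.

**Open questions.** The upper and lower bounds differ by a factor $O(\log^2N)$. It remains open whether GARL attains the same rate with ordinary softmax gradient steps, and how the rate changes when the answer head is also trained.
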